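# A SHORT CONVERGENCE PROOF FOR THE STATIONARY INNER-ITERATION PRECONDITIONED GMRES METHOD FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Morikuni and Hayami states that BA-GMRES, preconditioned by a fixed number of stationary inner iterations, determines a least squares solution without breakdown if the powers of the iteration matrix converge. It concerns the unrestarted method in exact arithmetic and allows any rank and any right-hand side. We give a short, self-contained proof, which uses neither eigenvalues nor the theory of GMRES for singular systems. The limit of the stationary iteration lies in the search space of BA-GMRES, and this fact alone excludes breakdown.

**Key words.** least squares problems, rank deficiency, GMRES method, inner-iteration preconditioning, stationary iterative method, breakdown

**AMS subject classifications.** 65F08, 65F10, 65F20

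## 1. Introduction.

Let $A\in\mathbf R^{m\times n}$ have arbitrary rank, and let $\boldsymbol b\in\mathbf R^m$. We are concerned with the least squares problem

$$\min_{\boldsymbol x\in\mathbf R^n}\|\boldsymbol b-A\boldsymbol x\|_2. \tag{1.1}$$

It always has a solution, and its solutions are the vectors $\boldsymbol x$ satisfying

$$A^{\mathsf T}(\boldsymbol b-A\boldsymbol x)=\boldsymbol 0. \tag{1.2}$$

The BA-GMRES method [4] applies GMRES [12] to $BA\boldsymbol x=B\boldsymbol b$, where $B\in\mathbf R^{n\times m}$ is a preconditioner. Morikuni and Hayami [9] define $B$ by $\ell$ steps of a stationary iterative method for (1.2). Their main theorem [9, Theorem 2.6] says that, if the powers of the iteration matrix $H$ converge, then the method, run without restarts in exact arithmetic, solves (1.1) without breakdown. It is stated without proof in [9] and proved in [10, Theorem 4.6].

The simplest earlier proof known to us is that of Morikuni [8, Theorem 2.4], which is written for consistent square systems and yields [10, Theorem 4.6] as a corollary. It has four ingredients:

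1. the spectral characterization of matrices with convergent powers, which gives the Jordan form of $H$;
2. the nonsingularity of $I+H+\cdots+H^{\ell-1}$, which makes the preconditioned system equivalent to the original one;
3. the fact that the range and null space of $I-H^\ell$ intersect trivially;
4. the theorem that GMRES solves every consistent system whose matrix has that property [1, Theorem 2.6], [3, Theorem 2.8].

The proof given here needs none of the four, and it does not use the formula $BA=I-H^\ell$. Every $\ell$th iterate of the stationary method lies in the affine space searched by BA-GMRES. That space is closed, so it contains the limit, which solves (1.1). Consequently $BA$ maps the Krylov subspace onto itself, and no breakdown is possible.

Several ideas behind this argument are known. That stationary iterates lie in shifted Krylov subspaces is classical [11]. Ipsen and Meyer [6] determined, through the Jordan form and the Drazin inverse, when a Krylov subspace contains a solution of a singular system. The last step of our proof is a form of the analysis of the terminal GMRES step by Brown and Walker [1, Theorem 2.2]. Sidi [13] showed that vector extrapolation methods related to GMRES solve consistent singular systems, under suitable conditions, in at most as many steps as the rank. For alternating projections, it is deduced in [5] from the results of [1] that GMRES reaches the limit of the underlying iteration. Our contribution is to use the limit of the stationary iteration as the means of proof. We do not claim the theorems themselves as new.

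Section 2 describes the method and proves the theorem. Section 3 treats the Cimmino-NR and NR-SOR inner iterations by the same argument, and Section 4 gives conclusions.

As in [9], vectors are bold, stationary iterates carry a superscript in parentheses, and outer iterates carry a subscript. Arithmetic is exact throughout.

## 2. Stationary inner-iteration BA-GMRES method.

The first two subsections fix the definitions. The proof is in Section 2.3.

### 2.1. Outer iteration.

Let $\boldsymbol x_0\in\mathbf R^n$ be the initial iterate, and write $\boldsymbol r_k=\boldsymbol b-A\boldsymbol x_k$. Put

$$\mathcal K_k=\operatorname{span}\{(BA)^iB\boldsymbol r_0:0\le i<k\},\qquad \mathcal K=\operatorname{span}\{(BA)^iB\boldsymbol r_0:i\ge0\},\qquad d=\dim\mathcal K.$$

Then $B\boldsymbol r_0\in\mathcal K$ and $BA\mathcal K\subseteq\mathcal K$.

At step $k$, BA-GMRES [9, Algorithm 2.1] has an orthonormal basis $\boldsymbol v_1,\dots,\boldsymbol v_k$ of $\mathcal K_k$ and takes

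$$\boldsymbol x_k\in\operatorname*{arg\,min}_{\boldsymbol x\in\boldsymbol x_0+\mathcal K_k}\|B(\boldsymbol b-A\boldsymbol x)\|_2. \tag{2.1}$$

The next basis vector is the component of $BA\boldsymbol v_k$ orthogonal to $\mathcal K_k$, divided by its norm $h_{k+1,k}$. This norm vanishes exactly when $\mathcal K_k$ is invariant under $BA$, that is, when $\mathcal K_k=\mathcal K$. Hence, whatever $A$ and $B$ are, the process ends at step $d$, with $\mathcal K_d=\mathcal K$ and $\dim\mathcal K_k=k$ for $k\le d$. If $B\boldsymbol r_0=\boldsymbol 0$, then $d=0$ and the method returns $\boldsymbol x_0$. We disregard stopping tolerances, which can only end the run earlier.

**Definition 2.1.** *BA-GMRES determines a least squares solution without breakdown if the minimizer in (2.1) is unique for every $k\le d$ and $\boldsymbol x_d$ solves (1.1).*

This excludes breakdown in both of its usual senses: $h_{k+1,k}=0$ before a solution is found, and rank deficiency of the minimization problem [1].

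### 2.2. Stationary inner iterations.

Let $A^{\mathsf T}A=M-N$ with $M$ nonsingular, and let $H=M^{-1}N=I-M^{-1}A^{\mathsf T}A$. The associated stationary iterative method is

$$\boldsymbol x^{(j+1)}=H\boldsymbol x^{(j)}+M^{-1}A^{\mathsf T}\boldsymbol b=\boldsymbol x^{(j)}+M^{-1}A^{\mathsf T}(\boldsymbol b-A\boldsymbol x^{(j)}). \tag{2.2}$$

**Definition 2.2.** *$H$ is convergent if $\lim_{j\to\infty}H^j$ exists.*

The limit need not be zero. Such matrices are also called semiconvergent.

Fix the number $\ell\ge1$ of inner iterations. For $\boldsymbol c\in\mathbf R^m$, the vector $B\boldsymbol c$ is defined as the result of $\ell$ steps of (2.2), started from zero, with $\boldsymbol c$ in place of $\boldsymbol b$. Thus

$$B=(I+H+\cdots+H^{\ell-1})M^{-1}A^{\mathsf T}. \tag{2.3}$$

If (2.2) is started from $\boldsymbol x$, then the differences $\boldsymbol x^{(j)}-\boldsymbol x$ are precisely these inner iterates for $\boldsymbol c=\boldsymbol b-A\boldsymbol x$. Therefore

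$$\ell\text{ steps of (2.2) take }\ \boldsymbol x\ \text{ to }\ \boldsymbol x+B(\boldsymbol b-A\boldsymbol x). \tag{2.4}$$

### 2.3. Convergence theorem.

The following is [9, Theorem 2.6], with an arbitrary initial iterate and with the solution identified.

**Theorem 2.3.** *Let $H$ be convergent and $\ell\ge1$. For all $\boldsymbol b\in\mathbf R^m$ and $\boldsymbol x_0\in\mathbf R^n$, unrestarted BA-GMRES with the preconditioner (2.3) determines a least squares solution without breakdown. It takes at most $\operatorname{rank}A$ steps, and the solution is the limit of (2.2) started from $\boldsymbol x_0$.*

*Proof.* Run (2.2) from $\boldsymbol x^{(0)}=\boldsymbol x_0$.

(a) *The iterates converge to a least squares solution.* Any solution $\boldsymbol x_*$ of (1.2) is a fixed point of (2.2), so $\boldsymbol x^{(j)}=\boldsymbol x_*+H^j(\boldsymbol x_0-\boldsymbol x_*)$. Hence $\boldsymbol x^{(j)}$ has a limit $\hat{\boldsymbol x}$. Letting $j\to\infty$ in (2.2) gives $A^{\mathsf T}(\boldsymbol b-A\hat{\boldsymbol x})=\boldsymbol 0$.

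(b) *The limit lies in $\boldsymbol x_0+\mathcal K$.* By (2.4), $\ell$ steps take $\boldsymbol x_0+\boldsymbol u$ to $\boldsymbol x_0+(\boldsymbol u+B\boldsymbol r_0-BA\boldsymbol u)$, so they map $\boldsymbol x_0+\mathcal K$ into itself. Thus

$$\boldsymbol x^{(j\ell)}\in\boldsymbol x_0+\mathcal K,\qquad j=0,1,\dots. \tag{2.5}$$

Since $\boldsymbol x_0+\mathcal K$ is closed, it contains $\hat{\boldsymbol x}$.

(c) *BA-GMRES finds $\hat{\boldsymbol x}$.* By (2.3), $B(\boldsymbol b-A\hat{\boldsymbol x})=\boldsymbol 0$, that is,

$$B\boldsymbol r_0=BA(\hat{\boldsymbol x}-\boldsymbol x_0)\in BA\mathcal K.$$

The other vectors spanning $\mathcal K$ lie in $BA\mathcal K$ by definition, so $BA\mathcal K=\mathcal K$. Hence $d\le\operatorname{rank}A$, and $BA$ is one-to-one on $\mathcal K$. The minimizer in (2.1) is therefore unique for every $k\le d$. For $k=d$, the point $\hat{\boldsymbol x}$ gives the value zero, so $\boldsymbol x_d=\hat{\boldsymbol x}$. ∎

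### 2.4. Restarts and the convergence bound.

Theorem 2.3 holds for every $\boldsymbol x_0$, so no cycle of a restarted method can break down either. However, reaching a solution cannot be guaranteed for short cycles, and the theorem of [9] must be read without restarts. To see this, take $\ell=1$, $\boldsymbol x_0=\boldsymbol 0$, $A=I$, and

$$M=\begin{bmatrix}1&2\\0&1\end{bmatrix},\qquad \boldsymbol b=\begin{bmatrix}3\\1\end{bmatrix},\qquad\text{so that}\qquad H=\begin{bmatrix}0&2\\0&0\end{bmatrix}.$$

Then $H^2=0$, so $H$ is convergent. The vectors $B\boldsymbol r_0=(1,1)^{\mathsf T}$ and $BAB\boldsymbol r_0=(-1,1)^{\mathsf T}$ are orthogonal. Hence $\boldsymbol x_1=\boldsymbol x_0$, and restarting after every step makes no progress.

In this example the spectral radius $\rho(H)$ is zero. Thus the separate bound of [9, Theorem 2.7], which reads $\|B\boldsymbol r_k\|_2\le2\rho(H)^{k\ell}\|B\boldsymbol r_0\|_2$ in our notation, fails at $k=1$. That bound plays no part in Theorem 2.3.

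## 3. Cimmino-NR and NR-SOR inner iterations.

For specific splittings, [9] takes the convergence of $H$ from Dax [2]. This citation can also be avoided. The inclusion (2.5) holds for every nonsingular $M$, and part (c) of the proof needs only some least squares solution in $\boldsymbol x_0+\mathcal K$. We obtain one from the classical energy identity for splittings, under the condition used by Keller [7].

**Theorem 3.1.** *Let $M+M^{\mathsf T}-A^{\mathsf T}A$ be positive definite and $\ell\ge1$. For all $\boldsymbol b\in\mathbf R^m$ and $\boldsymbol x_0\in\mathbf R^n$, unrestarted BA-GMRES with the preconditioner (2.3) determines a least squares solution without breakdown.*

*Proof.* The matrix $M$ is nonsingular, because $M+M^{\mathsf T}$ is positive definite. Run (2.2) from $\boldsymbol x_0$, and put $\boldsymbol r^{(j)}=\boldsymbol b-A\boldsymbol x^{(j)}$ and $\boldsymbol s^{(j)}=\boldsymbol x^{(j+1)}-\boldsymbol x^{(j)}$. Then $A^{\mathsf T}\boldsymbol r^{(j)}=M\boldsymbol s^{(j)}$ and $\boldsymbol r^{(j+1)}=\boldsymbol r^{(j)}-A\boldsymbol s^{(j)}$, whence

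$$\|\boldsymbol r^{(j)}\|_2^2-\|\boldsymbol r^{(j+1)}\|_2^2=(\boldsymbol s^{(j)})^{\mathsf T}(M+M^{\mathsf T}-A^{\mathsf T}A)\,\boldsymbol s^{(j)}.$$

The right-hand sides are nonnegative, and their sum is at most $\|\boldsymbol r_0\|_2^2$. Hence $\boldsymbol s^{(j)}\to\boldsymbol 0$, and so $A^{\mathsf T}\boldsymbol r^{(j)}\to\boldsymbol 0$.

By (2.5), each $A^{\mathsf T}\boldsymbol r^{(j\ell)}$ lies in the affine subspace $\{A^{\mathsf T}(\boldsymbol b-A\boldsymbol x):\boldsymbol x\in\boldsymbol x_0+\mathcal K\}$. This set is closed, so it contains $\boldsymbol 0$. Thus $\boldsymbol x_0+\mathcal K$ contains a least squares solution $\hat{\boldsymbol x}$, and part (c) of the proof of Theorem 2.3 applies. ∎

Now suppose that $A$ has no zero columns. Write $A^{\mathsf T}A=L+D+L^{\mathsf T}$, with $L$ strictly lower triangular and $D$ diagonal, so that $D$ is positive definite. We recover [9, Theorems 3.1 and 3.2].

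**Corollary 3.2.** *If $A$ has no zero columns, the conclusion of Theorem 3.1 holds for*

1. *Cimmino-NR, $M=\omega^{-1}D$, with $0<\omega<2/\rho(D^{-1/2}A^{\mathsf T}AD^{-1/2})$;*
2. *NR-SOR, $M=\omega^{-1}D+L$, with $0<\omega<2$.*

*Proof.* The matrix $M+M^{\mathsf T}-A^{\mathsf T}A$ equals $D^{1/2}(2\omega^{-1}I-D^{-1/2}A^{\mathsf T}AD^{-1/2})D^{1/2}$ in the first case and $(2\omega^{-1}-1)D$ in the second. Each is positive definite for the stated values of $\omega$. ∎

## 4. Conclusions.

We proved the convergence theorem for unrestarted stationary inner-iteration BA-GMRES, with a convergent iteration matrix and in exact arithmetic, by showing that the search space contains the limit of the stationary iteration. The proof rests on two elementary facts about finite-dimensional spaces: subspaces are closed, and a linear map of a space onto itself is one-to-one. Together with an energy identity, the same argument covers Cimmino-NR and NR-SOR, for matrices without zero columns and in the usual parameter ranges, without first proving that their iteration matrices are convergent.
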